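# What Is Learnable in Offline Decision-Making? A Combinatorial Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which value function classes are learnable from offline data with bounded concentrability. For contextual bandits with finitely many actions and an unknown behavior policy, we introduce the *confusion dimension*. A class is learnable if and only if this dimension is finite at every scale, and for every class the dimension and the sample complexity are polynomially related. For Markov decision processes under $Q^*$-realizability and all-policy concentrability, an analogous condition is necessary and sufficient, with either trajectory or transition data. With a continuum of actions, offline learnability can be independent of the ZFC axioms.

## 1 Introduction

Offline reinforcement learning seeks a good policy from data that someone else has collected. When states are numerous, the learner must generalize through a class $\mathcal F$ of candidate value functions. In supervised learning, the VC and fat-shattering dimensions tell us exactly when a class supports such generalization (Vapnik & Chervonenkis, 1971; Alon et al., 1997).

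Nguyen-Tang & Arora (2024) asked for the offline counterpart. They proved that finite pseudo-dimension and a coverage condition suffice, with a nearly matching lower bound for the worst class of a given pseudo-dimension. They also pointed out that this yields no necessary condition on a given class. We take up their question: *exactly which value function classes can be learned offline at a given level of coverage?*

Existing work mostly gives sufficient conditions (Chen & Jiang, 2019; Xie et al., 2021; Liu et al., 2026) or particular hard families (Foster et al., 2022; Liu et al., 2026). Xi & Xie (2026) note that the minimal representational condition under concentrability is still unknown. The closest two-sided results concern different problems. Jia et al. (2024) describe policy evaluation through an aggregated concentrability coefficient. The decision-entropy modulus (arXiv:2612.44285) is formulated for bandits without contexts and with a fixed, known behavior policy. Cai et al. (2025) characterize when treatment effects are identifiable from the population law.

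Our starting point is the phenomenon found by Robins & Ritov (1997). A part of the reward function that cannot be learned acts like a hidden confounder, because the behavior policy may depend on it. We prove that finite examples of such confounding, copied across many contexts, are the *only* obstruction to offline learning. Our contributions are the following.

- For contextual bandits under single-policy concentrability, the confusion dimension characterizes learnability of every class and determines its sample complexity up to a polynomial (Theorem 5.2).
- Familiar dimensions cannot play this role. Adding one function can destroy learnability, and learnability can switch at any prescribed coverage level (Example 3.3).
- For symmetric convex classes, the condition reduces to an explicit variant of the fat-shattering dimension (Corollary 5.3).
- With infinitely many actions, learnability can be independent of ZFC (Theorem 6.1).
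- We extend the qualitative characterization to Markov decision processes (MDPs), without Bellman completeness (Theorem 7.2).

Section 2 sets up the problem and Section 3 defines the dimension. Sections 4 and 5 give the lower and upper bounds. Sections 6 and 7 treat infinite action sets and MDPs, and Section 8 discusses limitations. Proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Stochastic contextual bandits

Let $\mathcal X$ be any set of contexts, and let there be $K\ge2$ actions. An *instance* consists of a context distribution $\mathcal D$, a mean reward function $f^*:\mathcal X\times[K]\to[0,1]$, and a behavior policy $\mu$. The value of a policy is $V^\pi=\mathbb E_{x\sim\mathcal D,a\sim\pi(\cdot|x)}f^*(x,a)$.

To avoid questions of measurability, $\mathcal D$ has finite support, of unbounded size. By continuity, this covers all discrete distributions.

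### 2.2 Offline data

The learner receives $n$ independent samples $(x,a,y)$ with $x\sim\mathcal D$, $a\sim\mu(\cdot|x)$ and $y\sim\mathrm{Ber}(f^*(x,a))$. Rewards in $[0,1]$ reduce to this case by randomized rounding. The learner knows neither $\mathcal D$ nor $\mu$, and may output any policy.

Fix a coverage level $C\ge1$. The learner competes with every policy whose concentrability coefficient (Rashidinejad et al., 2021) is at most $C$:
$$\mathrm{SubOpt}(\hat\pi)=\max_{\pi\le C\mu}V^\pi-V^{\hat\pi}.$$
The maximum equals $\mathbb E_x\,b(f^*(x,\cdot),\mu(\cdot|x))$, where, by linear programming duality,
$$b(u,\mu):=\max_{p\in\Delta_K,\ p\le C\mu}\langle p,u\rangle=\min_{t\in[0,1]}\Big\{t+C\sum_a\mu(a)(u(a)-t)_+\Big\}.$$
Thus $b$ is continuous, concave in $\mu$, and 1-Lipschitz in $u$ for $\|\cdot\|_\infty$.

### 2.3 Function approximation

The learner knows $C$ and a class $\mathcal F\subseteq[0,1]^{\mathcal X\times[K]}$ that contains $f^*$.

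**Definition 2.1 (Learnability).** Let $\mathrm{Risk}_n$ be the infimum over learners of the supremum over instances of $\mathbb E\,\mathrm{SubOpt}(\hat\pi)$. Let $n^*(\epsilon)=\inf\{n:\mathrm{Risk}_n\le\epsilon\}$. The class $\mathcal F$ is *learnable at level $C$* if $n^*(\epsilon)<\infty$ for all $\epsilon>0$.

Suboptimality is affine in the policy. Averaging $O(\epsilon^{-2}\log(1/\delta))$ independent runs therefore turns expected suboptimality $\epsilon$ into suboptimality $2\epsilon$ with probability $1-\delta$.

**Notation.** We write $\mathrm{TV}$, $\mathrm{KL}$, $\mathrm{Ent}$ and $I$ for total variation, relative entropy, entropy and mutual information. The symbol $\widetilde O$ hides logarithmic factors.

## 3 Offline Decision-Making as Learning under Confounding

A *local instance* $z=(u,\mu)\in[0,1]^K\times\Delta_K$ lists the mean rewards and the behavior at one context. Let $O_z$ be the resulting law of $(a,y)$, and let
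$$\ell_z(a)=b(u,\mu)-u(a)\in[-1,1].$$
For a finitely supported distribution $\nu$ on local instances, $O_\nu$ and $\ell_\nu$ denote the averages.

**Definition 3.1 (Confusion).** A tuple $(\nu_1,\dots,\nu_k)$ of such distributions, called *rows*, is an *$(\epsilon,\gamma)$-confusion* if

1. some law $q$ satisfies $\frac1k\sum_r\mathrm{TV}(O_{\nu_r},q)\le\gamma$, and
2. every action $a$ satisfies $\frac1k\sum_r\ell_{\nu_r}(a)\ge\epsilon$.

In words, one observation says little about the row, and no action is good on average.

**Definition 3.2 (Confusion dimension).** Let $\nu^1,\dots,\nu^d$ be confusions with the same number of rows. Contexts $x_1,\dots,x_d$, possibly repeated, are *$\gamma$-shattered* with these confusions if, for every row $r$ and every choice of atoms $(u_i,\mu_i)\in\operatorname{supp}\nu_r^i$, some $f\in\mathcal F$ satisfies
$$\|f(x_i,\cdot)-u_i\|_\infty\le\gamma\quad\text{for all }i.$$
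Let $\mathrm{cdim}_{\epsilon,\gamma}$ be the supremum of $d$ such that some $d$ contexts are $\gamma$-shattered with $(\epsilon,\gamma)$-confusions. The *confusion dimension* of $(\mathcal F,C)$ at scale $\epsilon$ is
$$\mathrm{cdim}_\epsilon=\sup\{d\ge1:\mathrm{cdim}_{\epsilon,1/\sqrt d}\ge d\},\qquad\sup\emptyset=0.$$

The row is chosen once for all contexts, while the atom is chosen freely at each context.

### 3.1 Relations with other notions of dimension

Classical shattering uses one row. If rewards indicate the correct label of a classifier, one row with the two atoms $(e_a,\delta_a)$ and $(e_{a'},\delta_{a'})$ gives Natarajan shattering. The next example shows why offline learning needs several rows.

**Example 3.3.** Let $\mathcal X$ be infinite, $K=3$, $C_0\ge1$ and $p=1/(2C_0)$. Let $\mathcal F_1$ consist of all $f$ with $f(x,\cdot)\in\{(1,0,1),(0,1,1)\}$ for every $x$, and let $f_0\equiv(p,p,0)$. *Then $\mathcal F_1\cup\{f_0\}$ is learnable at level $C$ if and only if $C\le C_0$.*

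Suppose $C\le C_0$. Play action 3 if the average logged reward exceeds $p+\delta$, and otherwise play uniformly on $\{1,2\}$. With high probability the average is within $\delta$ of $V^\mu$. On that event the rule is optimal, unless $f^*\in\mathcal F_1$ and it chooses the second option. In that case it earns $1/2$, while each comparator earns at most $CV^\mu\le1/2+2C\delta$.

Suppose $C>C_0$. Let the first row be uniform on
$$\big((1,0,1),(p,1-p,0)\big)\quad\text{and}\quad\big((0,1,1),(1-p,p,0)\big).$$
Add $\lceil1/p\rceil$ rows, each a point mass at $\big((p,p,0),(\frac12,\frac12,0)\big)$. All rows have the same observation law. With $\Delta=\min\{1,Cp\}-\frac12>0$, the loss vector is $(\Delta,\Delta,\Delta-\frac12)$ in the first row and $(0,0,p)$ in the others. This is an $(\epsilon,0)$-confusion for some $\epsilon>0$, and any distinct contexts are shattered with it. Theorem 4.1 rules out learning.

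Both $\mathcal F_1$ and $\{f_0\}$ are learnable with no data. Their union has infinite fat-shattering dimension, and one of two constant policies is always optimal. Hence finite pseudo-dimension is not necessary, a small class of optimal policies is not sufficient, and learnability is not closed under unions. Any characterization must treat the class and the coverage level jointly.

## 4 Lower Bounds

**Theorem 4.1.** *If $\mathrm{cdim}_{\epsilon,\gamma}\ge d\ge1$, then for every $n$,*
$$\mathrm{Risk}_n\ge\epsilon-(4n+2)\gamma-\frac{n(n+1)}d.$$

The proof is a standard mixture argument. Nature draws one row and then an independent atom at each context. Until a context is sampled twice, the data reveal almost nothing about the row. See Appendix B.

## 5 Upper Bounds

The main work lies in the converse.

**Theorem 5.1.** *Let $\epsilon,\gamma\in(0,1]$ and $d=\mathrm{cdim}_{\epsilon,\gamma}<\infty$. Then*
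$$n^*(2\epsilon)=O\left((d+1)\,\frac{K^5\ln K\,\ln^2(2/\gamma)}{\epsilon^{10}\gamma^6}\right).$$

We start from an arbitrary hard prior and extract a shattered set. Conditioning on the rounded reward vectors at a few contexts makes those at other contexts nearly independent. The conditioned values index the rows. They have small entropy, so after enough ordinary samples, one more observation says little about them. A Sauer-type lemma then converts near-independence into shattering. See Appendix C.

Combining the two bounds gives the characterization.

**Theorem 5.2 (Offline learnability).** *For every $\mathcal F$ and $C$, the following are equivalent.*

1. *$\mathcal F$ is learnable at level $C$.*
2. *$\mathrm{cdim}_\epsilon<\infty$ for every $\epsilon>0$.*
3. *There is no $(\epsilon,0)$-confusion $\nu$ with $\epsilon>0$ such that, for all $d$ and all $\gamma>0$, some $d$ contexts are $\gamma$-shattered with $d$ copies of $\nu$.*

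*Moreover, for $\epsilon\in(0,1]$,*
$$n^*(\epsilon/2)\ge\frac{\epsilon}{16}\sqrt{\mathrm{cdim}_\epsilon}-1,\qquad n^*(2\epsilon)=\widetilde O\left(\frac{K^5(\mathrm{cdim}_\epsilon+1)^4}{\epsilon^{10}}\right).$$

By item 3, every unlearnable class is unlearnable because of a single finite confounding example.

**Remark (Other measures of data quality).** Theorems 4.1 and 5.1 use only that $b$ takes values in $[0,1]$, is concave in $\mu$, and is 1-Lipschitz in $u$. They therefore also characterize competition with $\max_p\{\langle p,u\rangle-\lambda D(p\|\mu)\}$, for any $f$-divergence $D$ and $\lambda>0$.

We next make the condition explicit for a large family that includes norm balls centered at the constant $1/2$. Let $\mathrm{gfat}_\alpha(\mathcal F)$ be the supremum of $d$ for which some contexts $x_1,\dots,x_d$ have both of the following properties:

- Some $g\in\mathcal F$ satisfies $\max_ag(x_i,a)-\min_ag(x_i,a)\ge\alpha$ for all $i$.
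- There are an action $a$ and thresholds $t_i$ such that, for every $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i,a)-t_i)\ge\alpha$ for all $i$.

This is the fat-shattering dimension on sets where a single function has an action gap.

**Corollary 5.3.** *If $\mathrm{gfat}_\alpha(\mathcal F)<\infty$ for all $\alpha>0$, then $\mathcal F$ is learnable at every level. If $\mathcal F$ is convex and closed under $f\mapsto1-f$, this condition is also necessary at each level $C>1$.*

## 6 Offline Decision-Making with Infinitely Many Actions

Some restriction on the action set is needed. Let $\mathcal X=\mathbb N$, let the actions be the finite subsets of $\mathbb R$, and put
$$\mathcal F_\infty=\{(x,a)\mapsto\mathbf 1\{t(x)\in a\}\ :\ t:\mathbb N\to\mathbb R\}.$$
Policies have finitely supported action distributions, and a learner is a map from data to policies.

**Theorem 6.1.** *For each $C\ge1$, the class $\mathcal F_\infty$ is learnable at level $C$ if and only if $2^{\aleph_0}<\aleph_\omega$. Its learnability is thus independent of ZFC, if ZFC is consistent.*

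The proof, in Appendix D, is a reduction to the theorem of Ben-David et al. (2019). Hanneke & Yang (2023) proved an independence result for interactive bandits.

## 7 Offline Decision-Making in MDPs

**Setup.** Fix $K$ actions and a horizon $H\ge2$. A *model* is a finite layered MDP together with a data source. Rewards lie in $\{-1,1\}$ and are drawn independently of the next state, and $Q^*$ takes values in $[0,1]$. Rewards in $[-1,1]$ can again be rounded.

Policies may depend on past states and actions. We compete with the optimal policy, so
$$\mathrm{SubOpt}(\pi)=\mathbb E_\pi\sum_{h=1}^H\Big(\max_aQ^*(s_h,a)-Q^*(s_h,a_h)\Big).\tag{1}$$

Fix either of the two standard data protocols.

- *Trajectory data:* a sample is an episode of an unknown Markov policy, whose state-action occupancies are $\mu_h$.
- *Transition data:* a sample is $(s,a,y,s')$, where $h$ is uniform and $(s,a)$ has an unknown law $\mu_h$ on layer $h$.

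Every model must satisfy all-policy concentrability: $\Pr_\pi(s_h=s,a_h=a)\le C\mu_h(s,a)$ for all $\pi,h,s,a$.

**Function approximation.** The class $\mathcal F\subseteq[0,1]^{\mathcal X\times[K]}$ acts on a layered feature space $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_H$. An observed state is a pair $(x,\xi)\in\mathcal X\times\mathbb N$, where the *tag* $\xi$ holds whatever the features ignore. An *instance* is a model on such states with $Q^*((x,\xi),a)=f(x,a)$ for some $f\in\mathcal F$. Learnability is as in Definition 2.1.

**Definition 7.1 (Confusions for MDPs).** Take models $M_1,\dots,M_k$, a finite layered alphabet $\mathcal V$, and layer-preserving maps $\psi_r$ from the states of $M_r$ to $\mathcal V$. Let $O_r$ be the law of one sample from $M_r$ with each state $s$ replaced by $\psi_r(s)$. These form an *$(\epsilon,\gamma)$-confusion* if

1. some law $q$ satisfies $\frac1k\sum_r\mathrm{TV}(O_r,q)\le\gamma$, and
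2. every policy $\pi$ that sees only symbols and actions satisfies $\frac1k\sum_r\mathrm{SubOpt}_{M_r}(\pi)\ge\epsilon$.

Let $U_{r,v}=\{Q^*_{M_r}(s,\cdot):\psi_r(s)=v\}$. The confusion is *$\gamma$-shattered $d$ times* if there are features $x_{v,i}$, for $v\in\mathcal V$ and $i\in[d]$, each in the layer of $v$, with the following property. For every $r$ and all choices $u_{v,i}\in U_{r,v}$, some $f\in\mathcal F$ satisfies $\|f(x_{v,i},\cdot)-u_{v,i}\|_\infty\le\gamma$ for all $v,i$. Features may repeat, and symbols unused by $M_r$ impose no constraint.

**Theorem 7.2.** *Under either protocol, $\mathcal F$ is not learnable at level $C$ if and only if there is $\epsilon>0$ such that, for all $\gamma>0$ and all $d$, some $(\epsilon,\gamma)$-confusion is $\gamma$-shattered $d$ times.*

The "if" direction hides a random partition in a large state space, as Foster et al. (2022) and Jia et al. (2024) do. The "only if" direction shows that this method accounts for every unlearnable class. See Appendix E.

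## 8 Discussion

In the settings studied here, with finitely many actions, offline learning fails exactly when the class shatters arbitrarily many copies of finite problems that one observation cannot resolve.

The results have limits. The bandit bounds are polynomially related but do not match, and the learner comes from a minimax argument that is not computationally efficient. The MDP theorem decides whether the sample complexity is finite at a fixed horizon. It gives no polynomial bound, and its proof needs all-policy coverage. Finally, concentrability $C$ implies a policy transfer coefficient $(1,C)$ in the sense of Nguyen-Tang & Arora (2024). Our bandit lower bound therefore holds in their model, but we do not claim sufficiency under that weaker notion.

## Appendix A. Hard Priors, Pinning and Shattering

For a scale $\gamma\in(0,1]$, cut $[0,1]^K$ into $\lceil1/\gamma\rceil^K$ equal cubes. The *label* of a vector is the center of its cube, so vectors with equal labels are within $\gamma$ of each other. Let $\Sigma$ be the set of labels, and put $\Lambda=K\ln(2/\gamma)\ge\max\{1,\ln|\Sigma|\}$.

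**Lemma A.1.** *If $\mathrm{Risk}_n>\epsilon$, then under some finitely supported prior on instances, every learner with $n$ samples has expected suboptimality greater than $\epsilon$.*

*Proof.* Describe a learner by its action probabilities for each dataset and context. In an MDP, use the products of these probabilities along histories. The learners form a convex set, which is compact by Tychonoff's theorem. The risk on one instance is affine and depends on finitely many coordinates.

The closed sets $\{\text{risk}\le\epsilon\}$, one per instance, have empty intersection. So finitely many of them do. Apply the minimax theorem to those instances. ∎

The next lemma adapts the pinning technique of Montanari (2008) and Raghavendra & Tan (2012). Let $\mathsf M$ be a random instance with finitely many values. Given $\mathsf M$, take three independent streams
$$(Y_i,L_i)_{i\ge0},\qquad(Y'_j,L'_j)_{j\ge1},\qquad(Y''_j,L''_j)_{j\ge1}$$
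of i.i.d. copies of a finitely valued pair $(Y,L)$. Here $Y$ is an observed sample, $L\in\Sigma$ is hidden, and $X$ denotes a fixed function of $Y$.

Fix integers $w_0\ge0$ and $N,B,T\ge1$, and let $w_1=w_0+BN$. Independently draw $w$ uniformly from $w_0+N\{0,\dots,B-1\}$ and $t$ uniformly from $\{0,\dots,T-1\}$. Define
$$P=(w,t,X'_{\le w},Y''_{\le t}),\qquad W=(P,X_{1:N}),\qquad\theta=L'_{\le w},\qquad\bar\theta=L'_{\le w_0}.$$
A learner can form $W$ from $w_1+T+N$ samples. Let $\tau_{\theta,x}$ be the law of $L_0$ given $P$, $\theta$ and $X_0=x$. Finally, let
$$\phi(j)=\mathrm{Ent}(L_0\mid X_0,X'_{\le j},L'_{\le j},t,Y''_{\le t}).$$
This function is nonincreasing, takes values in $[0,\Lambda]$, and does not depend on $w_0,N,B$.

**Lemma A.2.**

1. $I(\theta;Y_i\mid W)\le w_1\Lambda/T$ *for $i\in[N]$.*
2. $I(\theta;Y_{0:N}\mid P)\le(N+1)w_1\Lambda/T$.
3. $\mathbb E\,\mathrm{KL}\big(\mathrm{law}(L_{1:N}\mid W,\theta)\,\big\|\,\bigotimes_i\tau_{\theta,X_i}\big)\le N\Lambda/B$.
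4. $I(\theta;L_0\mid P,X_0,\bar\theta)\le\phi(w_0)-\phi(w_1)$.

*Proof.* Fix $w$, and let $X_{-i}$ be $X_{1:N}$ without $X_i$. Since $X_i$ is a function of $Y_i$, the quantity in item 1 is at most $I(\theta;Y_i\mid P,X_{-i})$. By exchangeability, this is the average over $t$ of
$$I(\theta;Y''_{t+1}\mid X'_{\le w},X_{-i},Y''_{\le t}).$$
By the chain rule, these terms sum to at most $\mathrm{Ent}(\theta)\le w_1\Lambda$.

For item 2, use the same increments without $X_{-i}$. Each value of $t$ contributes $N+1$ consecutive increments, so each increment is counted at most $N+1$ times.

The expectation in item 3 equals $N\,\mathbb E\phi(w)-\mathrm{Ent}(L_{1:N}\mid W,\theta)$. Apply the chain rule and condition each $L_i$ on all the other labels. This shows that the last entropy is at least $N\,\mathbb E\phi(w+N)$. The average over $w$ telescopes.

For item 4, note that $\mathrm{Ent}(L_0\mid P,X_0,\bar\theta)\le\phi(w_0)$ and $\mathrm{Ent}(L_0\mid P,X_0,\theta)\ge\phi(w_1)$. ∎

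The last tool is a weighted form of the lemmas of Karpovsky & Milman (1978) and Pajor (1985).

**Lemma A.3.** *Let $\tau=\bigotimes_{i\le N}\tau_i$ be a product measure on a finite set, and let $G$ be a subset. Let each $U_i$ be a nonempty set of points that each have $\tau_i$-mass at least $\eta$. Call $R\subseteq[N]$ free if the projection of $G$ on $R$ contains $\prod_{i\in R}U_i$. If $R$ includes each index independently with probability $\eta$, then*
$$\Pr(R\text{ is free})\ge\tau(G).$$

*Proof.* We use induction on $N$. The empty set is free exactly when $G\ne\emptyset$, which settles $N=0$.

For $R'\subseteq[N-1]$, let $A(R')$ be the set of values $\sigma$ of the last coordinate for which $R'$ is free for the section $G_\sigma$. The induction hypothesis gives $\tau(G)\le\mathbb E\,\tau_N(A(R'))$.

If $A(R')\ne\emptyset$, then $R'$ is free for $G$. If $A(R')\supseteq U_N$, then so is $R'\cup\{N\}$. Otherwise $\tau_N(A(R'))\le1-\eta$. Hence
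$$\tau_N(A(R'))\le(1-\eta)\mathbf 1\{R'\text{ free}\}+\eta\mathbf 1\{R'\cup\{N\}\text{ free}\}.$$
Take expectations. ∎

## Appendix B. Proofs for Section 4

*Proof of Theorem 4.1.*

**Construction of hard instances.** Draw a uniform row $r$, and then independent atoms $z_i=(u_i,\mu_i)\sim\nu_r^i$. Let $f^*$ be a function supplied by shattering. Let $\mathcal D$ be the law of $x_i$ for a uniform index $i$, and let $\mu(\cdot|x)$ be the average of those $\mu_i$ with $x_i=x$. A sample can then be generated by drawing $i$, then $a\sim\mu_i$, then the reward.

Concavity and the Lipschitz property of $b$ give
$$\mathrm{SubOpt}(\hat\pi)\ge\frac1d\sum_i\langle\hat\pi(\cdot|x_i),\ell_{z_i}\rangle-2\gamma.$$

**Indistinguishability.** Let $i_1,\dots,i_n$ be the sampled indices and $i_0$ an independent uniform test index. They are distinct except with probability at most $n(n+1)/(2d)$. Condition on distinct values.

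Replacing the reward means by $u_i(a)$ costs at most $n\gamma$ in total variation. Given $r$, the observations then have laws $O_{\nu_r^{i_j}}$, and are independent of each other and of $z_{i_0}$. Replacing these laws by the reference laws of Definition 3.1 costs another $n\gamma$, on average over $r$.

The data are now independent of $(r,z_{i_0})$, so the expected loss at $i_0$ is at least $\epsilon$. Losses lie in $[-1,1]$. The two replacements therefore cost at most $4n\gamma$ in expected loss, and repeated indices cost at most $n(n+1)/d$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

Use labels at scale $\gamma$, and set
$$k=\Big\lceil\frac{8\ln K}{\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{32K}{\epsilon^2\gamma^2}\Big\rceil,\qquad N=\Big\lceil\frac{16m(d+1)}\epsilon\Big\rceil,$$
$$B=\Big\lceil\frac{64km\Lambda}\epsilon\Big\rceil,\qquad T=\lceil mBN\Lambda\rceil.$$
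Then $n=BN+T+N$ has the stated order. Suppose $\mathrm{Risk}_n>2\epsilon$. We will shatter $d+1$ contexts, which is a contradiction.

**Construction of the rows.** Take the prior of Lemma A.1. Let $Y_i=(X_i,a_i,y_i)$ be a sample, let $Z_i=(f^*(X_i,\cdot),\mu(\cdot|X_i))$, and let $L_i$ be the label of $f^*(X_i,\cdot)$. Apply Lemma A.2 with $w_0=0$.

Given $W$, draw $\theta_1,\dots,\theta_k$ independently from $\mathrm{law}(\theta\mid W)$. Let $p_r$ be the law of $Z_{1:N}$ given $W$ and $\theta=\theta_r$, and let $p_{r,i}$ be its marginals.

Draw $J$ uniformly from $[m]^N$. Independently for each $r$, fill an array $(z^i_{r,j})_{i\le N,j\le m}$ as follows. Draw the *planted* entries $(z^i_{r,J_i})_{i\le N}$ jointly from $p_r$. Draw every other entry $z^i_{r,j}$ independently from $p_{r,i}$.

Let $\nu^i_r$ be the empirical distribution of $z^i_{r,1},\dots,z^i_{r,m}$. For fixed $i$ and $r$, and given $(W,\theta_r)$, these $m$ entries are i.i.d. from $p_{r,i}$. For fixed $i$ and given $W$, the rows $\nu^i_1,\dots,\nu^i_k$ are i.i.d.

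**Many indices carry confusions.** Call $i$ *good* if $(\nu^i_1,\dots,\nu^i_k)$ is an $(\epsilon,\gamma)$-confusion.

A learner can treat $X_i$ as its test context and the rest of $W$ as its data. Hence
$$\mathbb E\min_a\mathbb E[\ell_{Z_i}(a)\mid W]>2\epsilon.$$
Given $W$, the variables $\ell_{\nu^i_r}(a)$ are i.i.d. in $[-1,1]$ with mean $\mathbb E[\ell_{Z_i}(a)\mid W]$. Put $\rho_i=\min_a\frac1k\sum_r\ell_{\nu^i_r}(a)$. Hoeffding's maximal inequality gives
$$\mathbb E\rho_i\ge2\epsilon-\sqrt{2\ln K/k}\ge3\epsilon/2.$$
Since $\rho_i\le1$, it follows that $\Pr(\rho_i\ge\epsilon)\ge\epsilon/2$.

Let $q_i$ be the law of $(a_i,y_i)$ given $W$. Its law given $W$ and $\theta=\theta_r$ is $O_{p_{r,i}}$. By Pinsker's inequality and Lemma A.2(1),
$$\mathbb E\,\mathrm{TV}(O_{p_{r,i}},q_i)\le\sqrt{1/(2m)}.$$
There are $2K$ outcomes, and each coordinate of $O_{\nu^i_r}$ has conditional variance at most its mean divided by $m$. Cauchy–Schwarz gives
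$$\mathbb E\,\mathrm{TV}(O_{\nu^i_r},O_{p_{r,i}})\le\sqrt{K/(2m)}.$$
The two bounds sum to at most $\epsilon\gamma/4$. By Markov's inequality, $\frac1k\sum_r\mathrm{TV}(O_{\nu^i_r},q_i)>\gamma$ has probability at most $\epsilon/4$. Thus the number $g$ of good indices satisfies $\mathbb Eg\ge\epsilon N/4$.

**Many choices of atoms are realized.** Let $\bar p_r$ be the law of the labels under $p_r$, and let $c$ be the array of labels of all entries. Define
$$G=\{j\in[m]^N:(c^i_{r,j_i})_{i\le N}\in\operatorname{supp}\bar p_r\text{ for every }r\}.$$
By construction, $J\in G$.

Condition on $W$ and $\theta_{1:k}$. Compare the law of $(J,c)$ with the law under which $J$ and all entries are independent, with the same marginals. Their relative entropy is $\sum_r\mathrm{KL}(\bar p_r\|\bigotimes_i\bar p_{r,i})$. By the chain rule, this is at least
$$\mathbb E_c\,\mathrm{KL}(\mathrm{law}(J\mid c)\,\|\,\mathrm{uniform})\ge\mathbb E_c\ln(m^N/|G|).$$
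Among product measures in the second argument, the product of the marginals minimizes $\mathrm{KL}(\bar p_r\|\cdot)$. Lemma A.2(3) therefore yields
$$\mathbb E\ln(m^N/|G|)\le kN\Lambda/B\le\epsilon N/(64m).$$

**Extraction of a shattered set.** By the last two steps, some realization satisfies
$$\frac g{8m}-\ln\frac{m^N}{|G|}\ge\frac{\epsilon N}{64m}.$$
Fix it. Then $g\ge\epsilon N/8$ and $|G|/m^N>e^{-g/(8m)}$.

Apply Lemma A.3 with the uniform measure, $U_i=[m]$ and $\eta=1/m$. The random set $R$ is free with probability greater than $e^{-g/(8m)}$. By Chernoff's bound, it contains at most $g/(2m)$ good indices with probability at most $e^{-g/(8m)}$. So some free set contains more than $g/(2m)\ge d+1$ good indices.

Take any row $r$ and any atoms of that row at these indices. Their column numbers extend to an element of $G$, so their labels extend to a vector in $\operatorname{supp}\bar p_r$. That vector is the label vector on $X_{1:N}$ of some $f\in\mathcal F$. These contexts are therefore $\gamma$-shattered. ∎

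### C.2 Proof of Theorem 5.2

Suppose $\mathrm{cdim}_{\epsilon,1/\sqrt d}\ge d$ and $n+1<\epsilon\sqrt d/16$. Theorem 4.1 gives $\mathrm{Risk}_n>\epsilon/2$, which proves the lower bound.

If $D=\mathrm{cdim}_\epsilon$ is finite, then $\mathrm{cdim}_{\epsilon,\gamma}\le D$ for $\gamma=(D+1)^{-1/2}$. Theorem 5.1 gives the upper bound. Hence items 1 and 2 are equivalent. Theorem 4.1 also shows that item 1 implies item 3.

Now suppose $\mathrm{Risk}_n>2\epsilon$ for all $n$. For every $\gamma$, Section C.1 gives arbitrarily long sequences that are $\gamma$-shattered with $(\epsilon,\gamma)$-confusions. Their number $k$ of rows depends only on $\epsilon$ and $K$.

The pair $(O_\nu,\ell_\nu)$ lies in an affine space of dimension $3K-1$. By Carathéodory's theorem, each row can be reweighted onto at most $3K$ of its atoms without changing this pair. After padding with repeated atoms, the lists of atoms and weights lie in one compact set.

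Take $\gamma=1/j$. By the pigeonhole principle, there are $j$ shattered contexts whose lists are within $1/j$ of each other. Let $\nu$ be a limit point of these lists as $j\to\infty$. By continuity of $O$ and $\ell$, it is an $(\epsilon,0)$-confusion. Along the subsequence, the $j$ contexts are $o(1)$-shattered with copies of $\nu$. So item 3 fails. ∎

### C.3 Proof of Corollary 5.3

**Sufficiency.** Suppose $\mathcal F$ is not learnable, and take the confusion $\nu$ whose existence follows from Theorem 5.2. Some atom has a nonconstant reward vector, since otherwise all losses vanish.

Also, some row has two atoms with different reward vectors. Otherwise the common observation law would fix the mean reward of every action it charges, and the best such action would have nonpositive loss in every row.

Shattering with small $\gamma$ now gives $\mathrm{gfat}_\alpha=\infty$ for some $\alpha>0$.

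**Necessity.** Suppose $\mathrm{gfat}_\alpha=\infty$. We first use the counting argument of Alon et al. (1997). Take $D$ contexts as in the definition, and labels at a scale $\gamma\le\alpha$. We obtain $2^D$ label sequences, any two of which are $\alpha$-separated at some coordinate.

A *pattern* of a family of sequences is a set of coordinates, with an $\alpha$-separated pair of labels at each, whose product lies in the projection of the family. Let $A=3D|\Sigma|^2$. We claim that any $A^j$ of our sequences have at least $2^j$ patterns.

The empty pattern settles $j=0$. For $j\ge1$, pair up the sequences. At least $A^{j-1}$ pairs are separated at the same coordinate by the same two labels. They split into two subfamilies, each constant at that coordinate and each with at least $2^{j-1}$ patterns. Every pattern they share yields a further pattern that includes the coordinate. This proves the claim.

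The number of patterns is thus superpolynomial in $D$, so their sizes are unbounded. Apply the pigeonhole principle to the label pairs and the labels of $g$, and let $\gamma\to0$ along a subsequence. We obtain vectors $v\ne v'$ and a nonconstant vector $\bar g$ with the following property. On arbitrarily large sets of contexts, $\mathcal F-\frac12$ approximates arbitrarily well both the constant sequence $\bar g$ and every sequence with entries in $\{v,v'\}$.

Put $e=(v-v')/2$. By symmetry and convexity, $\mathcal F$ approximates every sequence
$$\tfrac12+\tfrac12(\sigma_ie+st\bar g),\qquad\sigma_i,s\in\{\pm1\},\quad t\in[0,1].$$

If $e$ is nonconstant, take one row, uniform on the reward vectors $\frac12\pm\frac12e$, with a behavior that plays a best action. Every action has loss $(\max e-\min e)/4>0$.

Otherwise $e=c\mathbf 1$ with $c\ne0$. Let $a_+$ maximize $\bar g$ and let $a_-$ minimize it. For small $t>0$, define row $s$ as follows. Draw $a$ uniformly from $\{a_+,a_-\}$, and then $\sigma\in\{\pm1\}$ with conditional mean $-st\bar g(a)/c$. The atom is
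$$\Big(\tfrac12+\tfrac12(\sigma e+st\bar g),\ \mathrm{law}(a\mid\sigma)\Big).$$
In both rows the observed action is uniform on $\{a_+,a_-\}$ and its reward is $\mathrm{Ber}(1/2)$.

As $t\to0$, the behavior tends to uniform on these two actions. Since $C>1$, for small $t$ the comparator in row $s$ puts mass at least some $p>1/2$ on $a_s$. The average loss of every action is then at least
$$\tfrac t4(2p-1)\big(\bar g(a_+)-\bar g(a_-)\big)>0.$$
In both cases, item 3 of Theorem 5.2 fails. ∎

## Appendix D. Proofs for Section 6

Call a map $G$ from $n$-tuples of reals to finite sets of reals an *$\epsilon$-cover* if $\mathbb E_{S\sim p^n}\,p(G(S))\ge1-\epsilon$ for every finitely supported law $p$. Ben-David et al. (2019) prove the following. If $2^{\aleph_0}<\aleph_\omega$, then for each $\epsilon>0$ an $\epsilon$-cover exists for some $n$. Otherwise no $\frac19$-cover exists for any $n$.

*Proof of Theorem 6.1.* Suppose $2^{\aleph_0}<\aleph_\omega$. The action set has the cardinality of $\mathbb R$, so we may apply an $(\epsilon/C)$-cover to the logged actions. This returns a finite family of actions. Play their union at every context. The union earns at least as much as any member of the family. A comparator plays outside the family with probability at most $C$ times that of $\mu$, so the risk is at most $\epsilon$.

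Conversely, suppose a learner has risk below $1/10$ with $n$ samples, and fix a large $N$. Run it on all datasets $(x_j,\{t_j\},1)_{j\le n}$ with contexts in $[N]$. Let $G(t_1,\dots,t_n)$ be the union of all actions that the resulting policies can play on $[N]$. This set is finite.

Given $p$, draw $t(1),\dots,t(N)$ independently from $p$. Let $\mathcal D$ be uniform on $[N]$ and let $\mu$ play $\{t(x)\}$, so that $V^\mu=1$. When the training contexts and the test context $x_0$ are distinct, their $t$-values are i.i.d. from $p$. The learner is rewarded only if $t(x_0)\in G$. Hence
$$\mathbb E\,p(G)\ge\frac9{10}-\frac{(n+1)^2}N\ge\frac89$$
for large $N$. So $G$ is a $\frac19$-cover. ∎

## Appendix E. Proofs for Section 7

We use the following observation twice. Given the transitions of a model and any vectors $u(s)\in[0,1]^K$, the mean rewards
$$u(s)(a)-\mathbb E\big[\max_{a'}u(s')(a')\mid s,a\big]\in[-1,1]\tag{2}$$
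make $Q^*(s,\cdot)=u(s)$. The expectation is omitted in the last layer.

### E.1 Lower bound

Fix $n$ and $\gamma\le1$, and use labels at scale $\gamma$. Take an $(\epsilon,\gamma)$-confusion that is $\gamma$-shattered $d$ times, with $d$ large.

**Construction of hard instances.** Draw a uniform row $r$. For each symbol $v$ used by this row, partition $[d]$ uniformly at random into nearly equal parts, one for each label that occurs in $U_{r,v}$. Choose $u_{v,i}\in U_{r,v}$ with the label of the part containing $i$. Let $f\in\mathcal F$ be supplied by shattering.

Replace each state $s$ of $M_r$ by copies $(s,i,j)$. Here $i$ ranges over the part for $\psi_r(s)$ that matches the label of $Q^*_{M_r}(s,\cdot)$, and $j\in[D]$ for a large $D$. Whenever the original model or its data source would produce $s$, produce a uniform copy instead.

Give the copy $(s,i,j)$ the feature $x_{\psi_r(s),i}$. Assign tags by a uniformly random injection into one large finite set, the same for all rows. Define rewards by (2) so that $Q^*$ is given by $f$. The new $Q^*$ is within $2\gamma$ of the old.

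Concentrability is preserved. A policy that reaches $s$ may then play any action $a$, so $\Pr_\pi(s_h=s)\le C\mu_h(s,a)$. Passing to one copy divides both sides by the number of copies.

**Indistinguishability.** Replace the rewards in the data, and the gaps in (1), by those of $M_r$. This changes the risk by $O((n+1)H^2\gamma)$.

The data and one test episode involve at most $m=(n+1)H$ state visits. Reveal the partitions and tags only as these visits occur. Each index $i$ has been seen before for its symbol with probability at most $m/\lfloor d/|\Sigma|\rfloor$. Otherwise, by symmetry, it is uniform among the unseen indices. Likewise, a copy repeats with probability at most $m/D$, and otherwise its tag is uniform among the unused tags.

So, up to a total variation error that vanishes as $d,D\to\infty$, indices and tags are independent uniform noise. The bound on this error does not depend on the confusion.

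Finally, replace the law $O_r$ of each sample by $q$. This costs at most $n\gamma$ in total variation, on average over $r$. The learner now executes a random policy on symbols and actions, chosen independently of $r$. Its average suboptimality is at least $\epsilon$.

Letting $d,D\to\infty$ and then $\gamma\to0$ gives $\mathrm{Risk}_n\ge\epsilon$ for every $n$. ∎

### E.2 Upper bound

Suppose $\mathrm{Risk}_n>4\epsilon$ for all $n$, and fix $\gamma$ and $d$. We construct an $(\epsilon,\gamma)$-confusion that is $\gamma$-shattered $d$ times. We pin at two scales, as in Tao's (2006) entropy proof of the regularity lemma.

**Parameters.** Let $\alpha\le\gamma$ be small in terms of $\epsilon,\gamma,H,C$. Use labels at scale $\alpha$, and let $\eta=\alpha/|\Sigma|$. Given $w_0$, define
$$k=|\Sigma|^{w_0},\qquad V=H2^{k|\Sigma|}.$$
Choose $m$ with $V\Pr(\mathrm{Bin}(m,\eta^k)<d)<e^{-k}$, and set
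$$N=\lceil mV/\alpha\rceil,\qquad B=\lceil N\Lambda/\alpha\rceil,\qquad w_1=w_0+BN.$$

Starting from $0$, iterate $w_0\mapsto w_1$ for $\lceil\Lambda/\alpha^2\rceil$ stages. Choose $T$ so that the bound in Lemma A.2(2) is at most $\alpha^2$ at every stage. Take the prior of Lemma A.1 for an $n$ that exceeds $w_1+T+N$ at every stage.

Let $Y$ be a sample with its tags removed and with one of its states marked uniformly at random. Let $X$ be the feature of the marked state, and let $L$ be the label of its $Q^*$-vector. Since $\phi$ takes values in $[0,\Lambda]$, some stage has $\phi(w_0)-\phi(w_1)\le\alpha^2$. Fix that stage.

**Rows.** For each value $c$ of $\bar\theta$, let $\lambda_c=\Pr(\bar\theta=c\mid W)$. When $\lambda_c>0$, let $M_c$ be the disjoint union of the instances, with initial laws and data sources mixed according to $\mathrm{law}(\mathsf M\mid W,\bar\theta=c)$. This is a model with concentrability $C$.

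Let $\rho$ be the minimum of $\sum_c\lambda_c\mathrm{SubOpt}_{M_c}(\pi)$ over policies that see only features and actions. A learner can compute the minimizer from $W$, so $\mathbb E\rho>4\epsilon$.

Let $\delta_c$ be the total variation distance between the law of $Y$ in $M_c$ and $\mathrm{law}(Y_0\mid W)$. Since $I(\bar\theta;Y_0\mid W)\le I(\theta;Y_{0:N}\mid P)\le\alpha^2$, Pinsker's inequality gives
$$\mathbb E\sum_c\lambda_c\delta_c\le\alpha.\tag{3}$$

**Types.** Given $P$, and independently of everything else, draw a representative $\theta_c\sim\mathrm{law}(\theta\mid P,\bar\theta=c)$ for each of the at most $k$ possible values $c$. Define
$$U_{c,x}=\{\sigma\in\Sigma:\tau_{\theta_c,x}(\sigma)\ge\eta\},$$
where $\tau_{\theta_c,x}$ is chosen arbitrarily if it is undefined. These sets are nonempty.

The *type* of $x$ consists of its layer and the list $(U_{c,x})_c$. There are at most $V$ types. A type is *common* if it occurs at least $m$ times among $X_{1:N}$.

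A state of $M_c$ with feature $x$ is *regular* if the type of $x$ is common and the state's label lies in $U_{c,x}$. Let $\beta_c$ be the probability that the marked state of a sample from $M_c$ is irregular. Also define
$$p_c=\mathrm{law}(L_{1:N}\mid W,\theta=\theta_c),\qquad\kappa_c=\mathrm{KL}\Big(p_c\,\Big\|\,\bigotimes_i\tau_{\theta_c,X_i}\Big),$$
with $\kappa_c=\infty$ if $p_c$ is undefined.

**The representatives are accurate.** Let $\tilde\theta=\theta_{\bar\theta}$. It is a conditionally independent copy of $\theta$ given $(P,\bar\theta)$.

The relative entropy of $(W,\theta)$ with respect to $(W,\tilde\theta)$ is $I(\theta;X_{1:N}\mid P,\bar\theta)\le\alpha^2$. Lemma A.2(3), with Markov's and Pinsker's inequalities, therefore gives
$$\mathbb E\sum_c\lambda_c\mathbf 1\{\kappa_c>1\}\le2\alpha.\tag{4}$$

Similarly, the relative entropy of $(P,X_0,L_0,\theta)$ with respect to $(P,X_0,L_0,\tilde\theta)$ is $I(\theta;X_0,L_0\mid P,\bar\theta)$. By Lemma A.2(2) and (4), this is at most $2\alpha^2$. Since $\Pr(\tau_{\theta,X_0}(L_0)<\eta)\le|\Sigma|\eta=\alpha$, we get
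$$\Pr(L_0\notin U_{\bar\theta,X_0})\le2\alpha.$$

Given $P$ and the representatives, $X_0,\dots,X_N$ are exchangeable. At most $mV$ of them have a type that occurs at most $m$ times among them. So the type of $X_0$ fails to be common with probability at most $\alpha$. Together these bounds give
$$\mathbb E\sum_c\lambda_c\beta_c\le3\alpha.\tag{5}$$

Since $\rho\le H$, we have $\Pr(\rho\ge2\epsilon)\ge2\epsilon/H$. By (3)–(5) and Markov's inequality, some realization of $W$ and the representatives satisfies
$$\rho\ge2\epsilon,\qquad\sum_c\lambda_c\big(\delta_c+\beta_c+\mathbf 1\{\kappa_c>1\}\big)\le6H\alpha/\epsilon.\tag{6}$$
Fix it, and retain only the rows with $\lambda_c>0$ and $\kappa_c\le1$.

**Shattering.** Over the retained rows, let $G=\operatorname{supp}\bigotimes_cp_c$, with coordinates grouped by $i$. Put
$$\tau_i=\bigotimes_c\tau_{\theta_c,X_i},\qquad U_i=\prod_cU_{c,X_i},\qquad\tau=\bigotimes_i\tau_i.$$
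Each point of $U_i$ has $\tau_i$-mass at least $\eta^k$. The relative entropy of $\bigotimes_cp_c$ with respect to $\tau$ is at most $k$, so $\tau(G)\ge e^{-k}$.

By Lemma A.3 and the choice of $m$, some free set contains $d$ indices of every common type. Let $\mathcal V$ be the set of common types, and let $x_{v,1},\dots,x_{v,d}$ be the corresponding features. Write $U_{c,v}$ for the $c$-th set in the type $v$. For each retained $c$, every choice of labels from the sets $U_{c,v}$ is realized on these features by some $f\in\mathcal F$, to within $\alpha$.

**The confusion.** Every layer has a common type. Otherwise $\beta_c\ge1/(2H)$ for all $c$, which contradicts (6) for small $\alpha$. Let $\psi(s)$ be the type of the feature of $s$ if that type is common, and otherwise a fixed common type of the same layer. Thus $\psi$ depends only on the feature.

In each retained $M_c$, let $u(s)$ be the label of $s$ if $s$ is regular, and any element of $U_{c,\psi(s)}$ otherwise. Reset the rewards by (2). By the previous step, the resulting models are $\gamma$-shattered $d$ times.

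Transitions and state-action data laws are unchanged. The function $Q^*$ changes by at most $\alpha$ on regular states and by at most $1$ elsewhere. A sample contains at most $H$ states, of which at most $H\beta_c$ are irregular in expectation. By (2), its law changes by at most $H(\alpha+\beta_c)$ in total variation.

By concentrability, any policy visits at most $2CH\beta_c$ irregular states in expectation. By (1), its suboptimality changes by at most $2H\alpha+4CH\beta_c$.

Passing from features to symbols cannot increase total variation, and every policy on symbols is a policy on features. Renormalize the weights of the retained rows. By (6), their weighted distance to a common sample law is $O(\alpha)$, and the weighted suboptimality of every policy on symbols is at least $2\epsilon-O(\alpha)$. The constants depend only on $H$, $C$ and $\epsilon$.

For small $\alpha$, both conditions of Definition 7.1 hold strictly with these weights. Repeating rows approximates the weights by uniform ones and does not affect shattering. This completes the proof of Theorem 7.2. ∎
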